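# Stochastic Deception with Pairwise Independent Probes in Nash Equilibrium Seeking for Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic Nash equilibrium seeking (NES), a player can deceive a rival by adding the rival's random probe to its own action. This creates correlation, and it requires gains that keep the dynamics stable. We remove both limitations and determine the price in probe amplitude. We consider diagonally dominant quadratic games, under nondegeneracy conditions on the victims' costs and mild conditions on the probe shapes. Convergence is in probability, on bounded horizons, as the probes become fast.

We construct *pairwise independent* Ornstein–Uhlenbeck probes under which the *unmodified* NES law converges, from every initial condition, to within $O(a)$ of any prescribed point where two colluders best-respond. Here $a$ is the victims' amplitude. The colluders use amplitude of order $\sqrt a$, which we prove necessary for such probes. Three-wise independence rules the attack out. A lone deceiver has an analogous attack with an uncorrelated probe.

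For two-player games we also find an exact threshold $\beta_c\sqrt a$ on the deceiver's peak deviation from its best response. For small $a$, no strategy below it moves the victim past the range of the known mechanism, while some strategy above it does.

## 1. Introduction

### 1.1. Motivation

In model-free NES, each player perturbs its action with a small probe and correlates that probe with its measured cost. The probes can be sinusoids (Frihauf et al., 2012) or independent random signals (Liu and Krstić, 2011). Tang et al. (2024) showed that a player who knows a rival's sinusoid can move the equilibrium by adding a multiple of it to its own action. We call this mechanism *injection*.

Tang, Krstic and Poveda (2025), henceforth TKP, extended injection to random probes with player-dependent amplitudes. For quadratic games, they estimated the set $\Delta$ of gains that preserve stability and proved local convergence in probability. Later work treats games on manifolds (Abdelgalil et al., 2026) and bandit learners facing an opponent with noisy, correlated information (Tang et al., 2026). To our knowledge, all these mechanisms rely on correlation with the victim's exploration.

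Two questions remain. First, the stochastic model replaces frequency conditions by independence of the probes. How much independence is needed to protect the players? Second, injection changes the Jacobian of the averaged dynamics, so some outcomes cannot be made stable. Is this a limit of injection, or of deception in general?

### 1.2. Contributions

Our construction uses the freedom in amplitudes that TKP allow. A victim with amplitude $a$ divides its measurements by $a$. A product of two signals of size $\sqrt a$ can therefore bias its gradient estimate by a constant, even when each factor is independent of its probe. Under the assumptions of Section 3, we prove three results.

1. **A construction (Theorem 5).** Every player runs the honest update, and every probe has exactly the honest law. The probes are pairwise independent, or uncorrelated if the deceiver acts alone. The equilibrium moves while the Jacobian stays fixed, so convergence holds for every admissible gain and every initial condition. The gain can be tuned without a model of the game.
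2. **A matching lower bound (Theorem 6).** Among such probes, our amplitude is optimal up to a factor that depends on the probe designs but not on the game. Three-wise independence prevents any bias.
3. **An exact threshold for two players (Theorem 7).** Below an explicit amplitude, even a deceiver who knows the game and the victim's future probe cannot push the victim beyond the stable equilibria of injection.

The construction adapts Bernstein's example of three pairwise independent signs (see Feller, 1968), which is also the principle of the one-time pad (Shannon, 1949). Its single-player form is differential encoding. Third moments are a known source of bias in extremum seeking: deterministic conditions such as $\omega_i\ne\omega_j+\omega_l$ serve to exclude them (Frihauf et al., 2012). We show that they can be controlled causally, for many victims at once, without changing the joint law of any two probes.

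## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$, $[A]_{ij}$ for matrix entries, $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

For uniformly bounded random signals depending on a parameter $\vartheta>0$, we write $w\rightsquigarrow\bar w$ if $\int_0^t(w-\bar w)\to0$ in probability as $\vartheta\to0$, for every $t$. These integrals are uniformly Lipschitz in $t$, so the convergence is uniform on bounded intervals. We use the following standard averaging estimate.

**Lemma 1.** *Let $F_1,\dots,F_n$ be locally Lipschitz, and let $w_j,\bar w_j$ be measurable and bounded by $C_0$. Let $u$ and $\tilde u$ solve $\dot u=\sum_jF_j(u)w_j$ and $\dot{\tilde u}=\sum_jF_j(\tilde u)\bar w_j$ from the same point, with $|\tilde u|\le C_0$ on $[0,T]$. Set $e=\max_j\sup_{t\le T}|\int_0^t(w_j-\bar w_j)|$. There is a constant $C$, depending only on the $F_j$, $C_0$ and $T$, such that if $Ce<1$, then $u$ exists on $[0,T]$ and $|u-\tilde u|\le Ce$ there.*

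**Proof.** For Lipschitz $\phi$, integration by parts gives

$$\Big|\int_0^t\phi\,(w_j-\bar w_j)\Big|\le(\sup|\phi|+T\operatorname{Lip}\phi)\,e. \tag{1}$$

While $|u-\tilde u|\le1$, this applies to $\phi=F_j(u(\cdot))$ with uniform constants. Hence $|u-\tilde u|(t)\le C_1e+C_1\int_0^t|u-\tilde u|$, and Gronwall's inequality concludes. ∎

## 3. Problem Formulation

Player $j\in[N]$ chooses $x_j\in\mathbb R$ to minimize

$$J_j(x)=\tfrac12x^\top A_jx+b_j^\top x+c_j,\qquad A_j=A_j^\top. \tag{2}$$

The pseudogradient $\mathcal G(x)=\mathcal Ax+\mathcal B$ has entries $\mathcal G_j=\nabla_jJ_j$. The following assumption of TKP is in force throughout.

**Assumption 1.** *$[\mathcal A]_{jj}>\sum_{l\ne j}|[\mathcal A]_{jl}|$ for every $j$.*

The Nash equilibrium is then $x^*=-\mathcal A^{-1}\mathcal B$. The NES law of Liu and Krstić is

$$x_j=u_j+a_jf_j(\eta_j),\qquad \dot u_j=-\frac{k_j}{a_j}f_j(\eta_j)J_j(x), \tag{3}$$

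with $a_j,k_j>0$. In the fast time $\tau=t/\vartheta$, the probe $\eta_j(t)=Z_j(t/\vartheta)$ is the Ornstein–Uhlenbeck (OU) process

$$dZ_j=-\lambda_jZ_j\,d\tau+q_j\sqrt{\lambda_j}\,dB_j,\qquad Z_j(0)=0, \tag{4}$$

where $\lambda_j,q_j>0$ and $B_j$ is a standard Brownian motion. Its invariant law is $\mu_j=\mathcal N(0,q_j^2/2)$.

Each $f_j$ is bounded, odd and Lipschitz. After rescaling $a_j$ and $k_j$, we take $\int f_j^2\,d\mu_j=1$, so $a_j$ is a root-mean-square amplitude. We call $(f_j,q_j,\lambda_j)$ the *design* of player $j$, and we abbreviate the signal $f_j(\eta_j(t))$ to $f_j$.

Under injection with gain $\delta$ by player $d$, the averaged update of victim $i$ uses $\nabla_iJ_i+\delta\nabla_dJ_i$ in place of $\mathcal G_i$. The set $\Delta$ of TKP consists of the gains for which the resulting linear system is Hurwitz.

We now fix a *deceiver* $d$ and a *partner* $p$, allowing $p=d$. The *victims* are $\mathcal V=[N]\setminus\{d,p\}$. Set

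$$a_d=a_p=\alpha,\qquad a=\max_{i\in\mathcal V}a_i .$$

A partner $p\ne d$ only selects the amplitude $\alpha$ and lets its probe be observed.

**Assumption 2.** *$f_d$ and $f_p$ are nondecreasing, and $\int sf_i(s)\,\mu_i(ds)\ne0$ for every $i\in\mathcal V$.*

The condition on victims holds for the saturation and sine shapes used by TKP.

The *$m$-th block* of a path $X$ is $X(\tau)-X(m-1)$ for $\tau\in[m-1,m]$. Its *sign* is the sign of $D_mX=X(m)-X(m-1)$. Multiplying a block by its sign gives the *oriented block*. For Brownian motion, the signs are independent, fair, and independent of the oriented blocks. Write $\sigma_{j,m}=\operatorname{sgn}D_mB_j$.

A *schedule* is a piecewise constant signal with finitely many fixed switching times. Each of its values may be chosen as a measurable function of the probes up to the time of the switch.

**Definition 2.** *Let $B_j$ for $j\ne d$, and two private signals $B_0,\tilde B$, be independent Brownian motions. Let the weight $\rho(t)\in\mathbb R^{\mathcal V}$ be a schedule with $|\rho|<1$. With $\rho$ evaluated at the start of block $m$, set*

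$$s_m=\operatorname{sgn}\Big(\sum_{i\in\mathcal V}\rho_iD_mB_i+\sqrt{1-|\rho|^2}\,D_mB_0\Big). \tag{5}$$

*Player $d$ uses a* parity probe *if $B_d$ has the oriented blocks of $\tilde B$, with signs*

$$\sigma_{d,1}=\operatorname{sgn}D_1\tilde B,\qquad \sigma_{d,m+1}=s_m\,\sigma_{p,m}. \tag{6}$$

This rule is causal. The deceiver draws its private noise one block ahead, and it recovers $D_mB_j$ from the observed past of $Z_j$ by integrating (4).

**Lemma 3.** *For every schedule, $B_d$ is a standard Brownian motion. If $p\ne d$, the processes $\eta_1,\dots,\eta_N$ are pairwise independent, and $\eta_d$ is independent of the whole family $(\eta_i)_{i\in\mathcal V}$. If $p=d$ and the schedule is deterministic, then $E[f_d(\eta_d(t))\mid(\eta_i)_{i\in\mathcal V}]=0$ for all $t$.*

**Proof.** Let $\mathcal H$ be generated by $\tilde B$ and, if $p\ne d$, by $B_p$. Condition on $\mathcal H$ and on the first $m-1$ blocks of $B_0$ and $(B_i)_{i\in\mathcal V}$. This fixes $s_1,\dots,s_{m-1}$ and the weight of block $m$, so the argument of the sign in (5) is standard normal. Thus the $s_m$ are independent fair signs, independent of $\mathcal H$. By (6), so are $\sigma_{d,2},\sigma_{d,3},\dots$. Hence $B_d$ is a Brownian motion, and it is independent of $B_p$ when $p\ne d$.

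For $p\ne d$, let $\mathcal H'$ be generated by $B_0$, $\tilde B$, $(B_i)_{i\in\mathcal V}$ and the oriented blocks of $B_p$. Given $\mathcal H'$ and $\sigma_{p,1},\dots,\sigma_{p,m-1}$, the signs $s_1,\dots,s_m$ and $\sigma_{d,1},\dots,\sigma_{d,m}$ are fixed, while $\sigma_{p,m}$ is fair. So $\sigma_{d,2},\sigma_{d,3},\dots$ are independent of $\mathcal H'$. Since $B_d$ is a function of these signs and of $\tilde B$, it is independent of $(B_i)_{i\in\mathcal V}$. The other pairs are independent by definition.

For $p=d$ and a deterministic schedule, replacing $\tilde B$ by $-\tilde B$ replaces $B_d$ by $-B_d$ and leaves the victims' probes unchanged. The last claim follows because $f_d$ is odd. ∎

The dependence appears in third moments, and the deceiver can prescribe it.

**Lemma 4.** *Under Assumption 2, there are $\kappa>0$ and a continuous map $\delta\mapsto\rho(\delta)$ from $\mathcal U=\{\delta\in\mathbb R^{\mathcal V}:|\delta|\le\kappa\}$ into the open unit ball with the following property. For every schedule $\delta(t)\in\mathcal U$, the parity probe with weight $\rho(\delta(t))$ gives*

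$$f_j\rightsquigarrow0,\qquad f_jf_l\rightsquigarrow\mathbf 1_{j=l},\qquad f_if_df_p\rightsquigarrow\delta_i\quad(i\in\mathcal V),$$

*and all other products of three probe signals average to zero in the same sense. One can take $\kappa=\min_i\kappa_i$, where $\kappa_i$ depends only on the designs of players $i$, $d$ and $p$.*

In particular, adding victims with the same designs does not reduce $\kappa$. We call $\delta$ the *gain*. For $i\in\mathcal V$, put

$$h_i=[A_i]_{dp}\ \text{ if }p\ne d,\qquad h_i=\tfrac12[A_i]_{dd}\ \text{ if }p=d .$$

Define $x_\delta=-\mathcal A^{-1}(\mathcal B+\mathcal E\delta)$, where

$$[\mathcal E\delta]_i=\frac{\alpha^2}{a_i}h_i\delta_i\ \ (i\in\mathcal V),\qquad [\mathcal E\delta]_d=\sum_{i\in\mathcal V}[A_d]_{ip}a_i\delta_i,\qquad [\mathcal E\delta]_p=\sum_{i\in\mathcal V}[A_p]_{id}a_i\delta_i. \tag{7}$$

Let $\mathcal R=\{x:\mathcal G_d(x)=\mathcal G_p(x)=0\}$ be the set where deceiver and partner best-respond. When every $h_i\ne0$, let

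$$\mathcal L(x)=\Big(\sum_{i\in\mathcal V}\frac{a_i^2\,\mathcal G_i(x)^2}{h_i^2}\Big)^{1/2}.$$

**Theorem 5.** *Let Assumption 2 hold. Suppose all players run (3) from an arbitrary point $u(0)$, and player $d$ uses a parity probe. Let $M=\min_jk_j([\mathcal A]_{jj}-\sum_{l\ne j}|[\mathcal A]_{jl}|)$.*

1. *For every constant $\delta\in\mathcal U$ and all $T,\tilde r>0$,*
$$\lim_{\vartheta\to0}P\big(|u(t)-x_\delta|_\infty\le e^{-Mt}|u(0)-x_\delta|_\infty+\tilde r\ \ \forall t\in[0,T]\big)=1. \tag{8}$$
2. *If every $h_i\ne0$, $x^\circ\in\mathcal R$ and $\alpha^2\ge\mathcal L(x^\circ)/\kappa$, then some $\delta\in\mathcal U$ gives $|x_\delta-x^\circ|\le Ca$. The constant $C$ depends only on the game and $\kappa$.*
3. *For every $\tilde\varepsilon>0$, there are a time $t_0$ and a schedule, whose gains are computed from measurements of $J_d(x)$ alone, such that for every $T>t_0$,*
$$\lim_{\vartheta\to0}P\Big(J_d(u(t))\le\min_{\delta\in\mathcal U}J_d(x_\delta)+\tilde\varepsilon\ \ \forall t\in[t_0,T]\Big)=1.$$

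The rate $M$ does not depend on the gain. When $p=d$, any global minimizer of $J_d$ belongs to $\mathcal R$, so it is an admissible target. The next result shows that the amplitude in item 2 has the optimal order.

**Theorem 6.** *Suppose all players run (3). For each $\vartheta$, let the probes have any joint law under which each one has the law (4).*

1. *If every set of at most three probes is independent, then (8) holds with $x^*$ in place of $x_\delta$, whatever the amplitudes.*
2. *Let every $h_i\ne0$. Assume either that $p\ne d$ and the probes are pairwise independent, or that $p=d$ and $f_jf_l\rightsquigarrow0$ for all $j\ne l$. Suppose there are $x^\circ$, $\tilde r$ and $t_0$ such that, for every $T>0$,*
$$\limsup_{\vartheta\to0}P\big(|u(t)-x^\circ|\le\tilde r\ \ \forall t\in[t_0,t_0+T]\big)>0. \tag{9}$$
*Then*
$$\mathcal L(x^\circ)\le\Gamma\alpha^2+Ca(a+\alpha+\tilde r). \tag{10}$$
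*Here $\Gamma=1$ if $p\ne d$, and $\Gamma^2=\int f_d^4\,d\mu_d$ if $p=d$. The constant $C$ depends only on the game and the bounds on the $f_j$.*

Fix the ratios $a_i/a$ and a target $x^\circ\in\mathcal R\setminus\{x^*\}$. Then $\mathcal L(x^\circ)$ is a positive multiple of $a$. As $a,\tilde r\to0$, the value $\alpha^2=\mathcal L(x^\circ)/\kappa$ reaches the target up to $O(a)$, and $\alpha^2\ge(1-o(1))\mathcal L(x^\circ)/\Gamma$ is necessary.

Our last result allows correlation. Let $N=2$, with victim $1$ and $d=p=2$. Let $z(v)$ be the point of $\mathcal R$ with first coordinate $v$, and define the affine functions

$$G(v)=\nabla_1J_1(z(v)),\qquad g(v)=\nabla_2J_1(z(v)).$$

The function $G$ vanishes at $x_1^*$ and has slope $\det\mathcal A/[\mathcal A]_{22}>0$. Assume that $h_1\ne0$ and that $g$ has a unique zero $v_\infty\ne x_1^*$. After reflecting $x_1$ if necessary, $v_\infty>x_1^*$.

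Injection cannot produce a stable equilibrium beyond $v_\infty$. Its equilibrium is the zero of $G+\delta g$, and the determinant of its averaged Jacobian is a positive multiple of the slope of $G+\delta g$. For $\delta\in\Delta$, this function is therefore increasing. It is positive at $v_\infty$, so its zero lies below $v_\infty$. Conversely, each $v<v_\infty$ is the equilibrium for $\delta=-G(v)/g(v)$, and this gain lies in $\Delta$ once $k_2$ is large enough to make the trace negative.

A *strategy of size $\beta$* is any measurable action process

$$x_2(t)=[z(u_1(t))]_2+y(t),\qquad |y(t)|\le\beta\sqrt a .$$

It may depend on the game and on the victim's entire probe, including its future.

**Theorem 7.** *In this two-player setting, let the victim run (3) from $u_1(0)<v_\infty$. Set*

$$\nu=\int|f_1|\,d\mu_1,\qquad \beta_c^2=\frac{2\,G(v_\infty)}{\nu\,|h_1|}.$$

*Fix $\beta\neq\beta_c$. For all sufficiently small $a$, the following hold.*

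1. *If $\beta<\beta_c$, then for every $T$ there is an event, determined by the victim's probe and with probability tending to one as $\vartheta\to0$, on which no strategy of size $\beta$ brings $u_1$ to $v_\infty$ by time $T$.*
2. *If $\beta>\beta_c$, then for all $v^\circ>v_\infty$ and $\tilde r>0$ there are a causal strategy of size $\beta$ and a time $t_0$ such that, for every $T>t_0$,*
$$\lim_{\vartheta\to0}P\big(|u_1(t)-v^\circ|\le\tilde r\ \ \forall t\in[t_0,T]\big)=1.$$

In an open set of games, $v_\infty$ lies strictly between the Nash equilibrium and the deceiver's optimum. In those games the best achievable cost jumps at $\beta_c$. Section 5 gives an example.

## 4. Analysis of the Dynamics and Proofs of the Main Results

### 4.1. Proof of Lemma 4

**Step 1: A stationary version.** Let $\mathcal F_m$ be generated by the first $m$ blocks of $B_0$, $\tilde B$ and $(B_j)_{j\ne d}$. It determines all probes up to fast time $m$, as well as the weight of block $m+1$.

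Given $\mathcal F_m$, the sign $\sigma_{d,m+2}=s_{m+1}\sigma_{p,m+1}$ is fair and independent of blocks $m+2,m+3,\dots$ of those Brownian motions. This gives a restart property. While the weight remains equal to $\rho$, blocks $m+2,m+3,\dots$ of $(B_0,\dots,B_N)$ have, given $\mathcal F_m$, the law of blocks $1,2,\dots$ under the constant weight $\rho$.

In particular, the block sequence is stationary when the weight is constant. Extend it to a stationary sequence indexed by $\mathbb Z$, and define

$$\bar Z_j(\tau)=q_j\sqrt{\lambda_j}\int_{-\infty}^\tau e^{-\lambda_j(\tau-s)}\,dB_j(s).$$

The independence and symmetry properties in Lemma 3 and its proof carry over to this extension.

**Step 2: Time averages.** Let $\Phi(Z)$ be a product of at most three factors $f_j(Z_j)$. It is bounded and Lipschitz. Put

$$\bar\Phi(\rho)=E\int_0^1\Phi(\bar Z(\tau))\,d\tau,\qquad Y_m=\int_{m-1}^m\Phi(Z(\tau))\,d\tau .$$

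Fix an integer $\ell\ge2$ and let $\lambda=\min_j\lambda_j$. On block $m+\ell$, the contribution to $Z$ of blocks up to $m+1$ is at most $e^{-\lambda(\ell-2)}|Z(m+1)|$. The same bound holds for $\bar Z$, and both processes have bounded first moments. The restart property therefore gives

$$E\,\big|E[Y_{m+\ell}\mid\mathcal F_m]-\bar\Phi(\rho(m\vartheta))\big|\le Ce^{-\lambda\ell},$$

except for $O(\ell)$ indices $m$ that precede a switch.

The bounded variables $Y_{m+\ell}-E[Y_{m+\ell}\mid\mathcal F_m]$ are orthogonal when their indices differ by at least $\ell$. Summing over $m\le t/\vartheta$ gives

$$E\,\Big|\int_0^t\big(\Phi(\eta(s))-\bar\Phi(\rho(s))\big)\,ds\Big|\le C\big(te^{-\lambda\ell}+\sqrt{t\ell\vartheta}+\ell\vartheta\big).$$

Letting $\vartheta\to0$ and then $\ell\to\infty$ proves $\Phi(\eta)\rightsquigarrow\bar\Phi(\rho)$.

**Step 3: The moments that are unchanged.** Suppose $p\ne d$. If $\Phi$ omits $d$, omits $p$, or omits all victims, then the probes in it are mutually independent by Lemma 3. If $p=d$, products with an odd number of factors $f_d$ have mean zero by symmetry, and products without $f_d$ involve independent probes. Since each $f_j$ is odd and normalized, this gives all the stated limits except those of $f_if_df_p$.

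**Step 4: The remaining moments.** Fix a constant weight and a victim $i$. Let

$$V=\sum_{j\in\mathcal V}\rho_jB_j+\sqrt{1-|\rho|^2}\,B_0 .$$

This is a Brownian motion with block signs $s_m$, and the law of $(V,B_d,B_p)$ does not depend on $\rho$. Moreover, $B_i=\rho_iV+\sqrt{1-\rho_i^2}\,B'$, where the Brownian motion $B'$ is independent of $(V,B_d,B_p)$.

Let $X$ be the stationary OU process with rate $\lambda_i$ and unit variance driven by $V$. Expand $f_i(q_is/\sqrt2)=\sum_{n\ge1}\hat f_nH_n(s)$ in orthonormal Hermite polynomials. Assumption 2 says that $\hat f_1\ne0$. Mehler's identity states that $E\,H_n(rs+\sqrt{1-r^2}\,\xi)=r^nH_n(s)$ for standard normal $\xi$. Hence the mean of $f_if_df_p$ is $\Psi_i(\rho_i)$, where

$$\Psi_i(r)=\sum_{n\ge1}r^n\hat f_n\int_0^1E\big[H_n(X)f_d(\bar Z_d)f_p(\bar Z_p)\big]\,d\tau .$$

The coefficients are bounded, so $\Psi_i$ is analytic on $(-1,1)$. It depends only on the three designs. We claim that $\Psi_i'(0)\ne0$.

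Fix $\tau\in(0,1)$, and write $X(\tau)=\sum_{m\le1}X_m$, where $X_m$ is the contribution of block $m$. The variable $s_mX_m$ is a function of an oriented block of $V$, so it is independent of $(B_d,B_p)$. Its mean is

$$\chi_m=\sqrt{2/\pi}\,\operatorname{Cov}(X(\tau),D_mV)>0.$$

By (6), $s_m=\sigma_{d,m+1}\sigma_{p,m}$. Therefore

$$E[Xf_df_p]=\sum_{m\le1}\chi_m\,E\big[\sigma_{d,m+1}\sigma_{p,m}f_d(\bar Z_d)f_p(\bar Z_p)\big]. \tag{11}$$

The term $m=1$ vanishes, because $\sigma_{d,2}$ is independent of the other factors. Every term with $m\le0$ is positive, as follows.

- **Case $p\ne d$.** The expectation factors as $E[\sigma_{d,m+1}f_d]\,E[\sigma_{p,m}f_p]$. Write $\bar Z_p(\tau)=\theta D_mB_p+R$, where $\theta>0$ and $R$ is an independent, centered, nondegenerate Gaussian. The function $\varphi(s)=Ef_p(s+R)$ is odd and strictly increasing. Thus $E[\sigma_{p,m}f_p]=E\varphi(\theta|D_mB_p|)>0$. The same argument applies to the other factor.

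- **Case $p=d$.** Write $\bar Z_d(\tau)=U+U'+R$. Here $U$ and $U'$ are positive multiples of $D_mB_d$ and $D_{m+1}B_d$, and $R$ is an independent, centered, nondegenerate Gaussian. The function $f_d^2$ is even, nonconstant and nondecreasing on $[0,\infty)$. So $\varphi(s)=Ef_d^2(s+R)$ is even and strictly increasing on $[0,\infty)$. The expectation equals $\frac12E[\varphi(|U|+|U'|)-\varphi(|U|-|U'|)]>0$.

This proves the claim. Choose $r_i\in(0,1)$ and $\gamma_i>0$ with $|\Psi_i'|\ge\gamma_i$ on $[-r_i,r_i]$, and put $\kappa_i=\gamma_ir_i$. For $|\delta|\le\kappa=\min_i\kappa_i$, let $\rho_i\in[-r_i,r_i]$ solve $\Psi_i(\rho_i)=\delta_i$. Then $|\rho_i|\le r_i|\delta_i|/\kappa$, so $|\rho|<1$. ∎

### 4.2. Proof of Theorem 5

Because the costs are quadratic, (3) is exactly

$$-\frac{a_j}{k_j}\dot u_j=J_j(u)f_j+\sum_la_l\nabla_lJ_j(u)f_jf_l+\frac12\sum_{l,n}[A_j]_{ln}a_la_nf_jf_lf_n. \tag{12}$$

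Substituting the limits from Lemma 4 gives the averaged system

$$\dot{\tilde u}=-K\big(\mathcal A\tilde u+\mathcal B+\mathcal E\delta(t)\big),\qquad K=\operatorname{diag}(k_1,\dots,k_N). \tag{13}$$

By Assumption 1, the matrix $I-sK\mathcal A$ has induced maximum norm $1-sM$ for small $s>0$. Hence $e^{-K\mathcal At}$ has norm at most $e^{-Mt}$. In particular, $\tilde u$ stays in a bounded set that does not depend on the schedule. Lemma 1 now gives $\sup_{t\le T}|u-\tilde u|\to0$ in probability, which proves item 1.

For item 2, take $\delta_i=-a_i\mathcal G_i(x^\circ)/(\alpha^2h_i)$. Then $|\delta|=\mathcal L(x^\circ)/\alpha^2\le\kappa$. In the vector $\mathcal A(x^\circ-x_\delta)=\mathcal G(x^\circ)+\mathcal E\delta$, the victims' entries vanish. The other entries are $O(a)$ by (7).

For item 3, note that $Q(\delta)=J_d(x_\delta)$ is a polynomial of degree at most two. It is determined by its values at $0$, $\pm\kappa e_i$ and $\kappa(e_i+e_j)/2$ for $i<j$, where the $e_i$ are coordinate vectors. The deceiver holds each of these gains for a time $H$ and records its average cost. It then interpolates the records by a quadratic $\hat Q$ and switches permanently to a measurably chosen minimizer $\hat\delta$ of $\hat Q$ on $\mathcal U$.

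By Lemma 4, (1) and (13), the record for gain $\delta$ converges in probability to

$$Q(\delta)+\tfrac12\sum_j[A_d]_{jj}a_j^2+O(1/H).$$

The middle term does not depend on $\delta$, and interpolation is a fixed linear map. For large $H$, we therefore have $Q(\hat\delta)\le\min_{\mathcal U}Q+\tilde\varepsilon/2$ with probability tending to one. After the last switch, $\tilde u$ converges to $x_{\hat\delta}$ at rate $M$, uniformly in $\hat\delta$. Since $u-\tilde u\to0$ for this schedule too, item 3 follows. ∎

### 4.3. Proof of Theorem 6

Each term of (12) involves at most three probes. If these are independent, the ergodic theorem for OU processes gives the limits of Lemma 4 with $\delta=0$. Item 1 then follows as in Section 4.2.

For item 2, let $\langle\cdot\rangle$ denote the time average over $[t_0,t_0+T]$. In both cases of the hypothesis,

$$f_j\rightsquigarrow0,\qquad f_jf_l\rightsquigarrow\mathbf 1_{j=l},\qquad f_d^2f_p^2\rightsquigarrow\Gamma^2 .$$

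If $p\ne d$, pairwise independence also gives $f_if_d^2\rightsquigarrow0$ and $f_if_p^2\rightsquigarrow0$ for $i\in\mathcal V$.

On the event in (9), $u$ is bounded and Lipschitz uniformly in $\vartheta$, so (1) applies. Average (12) for a victim $i$ and examine each part.

- The left side is at most $2a_i\tilde r/(k_iT)$ in absolute value.
- The first two terms on the right give $a_i\mathcal G_i(x^\circ)+O(a\tilde r)+o_P(1)$.
- The cubic terms with $l,n\in\{d,p\}$ give $\alpha^2h_i\langle f_if_df_p\rangle+o_P(1)$.
- The remaining cubic terms are $O(a(a+\alpha))$.

Consequently, on that event,

$$\mathcal L(x^\circ)\le\alpha^2\Big(\sum_{i\in\mathcal V}\langle f_if_df_p\rangle^2\Big)^{1/2}+Ca(a+\alpha+\tilde r)+O(1/T)+o_P(1).$$

The Gram matrix $(\langle f_if_j\rangle)_{i,j\in\mathcal V}$ tends to the identity. By Bessel's inequality, the sum of squares is at most $(1+o_P(1))\langle f_d^2f_p^2\rangle=\Gamma^2+o_P(1)$.

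By (9), the event has probability bounded away from zero along a sequence $\vartheta\to0$. It therefore contains sample paths on which the $o_P(1)$ terms are arbitrarily small. Letting $T\to\infty$ proves (10). ∎

### 4.4. Proof of Theorem 7

Write $v=u_1$, $f=f_1$ and $h=h_1$. Expanding $J_1$ at $z(v)$ gives

$$\frac{\dot v}{k_1}=-\frac{J_1(z(v))}{a}f-G(v)f^2-\frac a2[A_1]_{11}f^3-\frac fa\big(g(v)y+hy^2\big)-[A_1]_{12}f^2y. \tag{14}$$

For item 1, the terms that contain $y$ sum to at most

$$\frac{\beta}{\sqrt a}|g(v)||f|+\beta^2\max(-hf,0)+|[A_1]_{12}|\beta\sqrt a\,f^2 .$$

Let $w$ solve (14), from $u_1(0)$, with those terms replaced by this bound. It depends only on the victim's probe. The new right side is locally Lipschitz in the state, so the scalar comparison principle gives $v\le w$ for all strategies simultaneously.

Since $f_1$ is odd, $\max(-hf,0)$ has mean $\nu|h|/2$. By the ergodic theorem and Lemma 1, $w$ converges in probability, uniformly on $[0,T]$, to the solution of

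$$\frac{\dot{\tilde w}}{k_1}=-G(\tilde w)+\frac{\beta\nu}{\sqrt a}|g(\tilde w)|+\frac{\nu|h|}2\beta^2+|[A_1]_{12}|\beta\sqrt a .$$

At $v_\infty$, the right side equals $\frac{\nu|h|}2(\beta^2-\beta_c^2)+O(\sqrt a)$, which is negative for small $a$. Hence $\tilde w$ never reaches $v_\infty$. The required event is $\{\sup_{t\le T}w(t)<v_\infty\}$.

For item 2, take a Lipschitz function $\psi$ with values in $[0,1]$ that equals $1$ on $(-\infty,v^\circ]$ and $0$ on $[v^\circ+\tilde r/2,\infty)$. Use

$$y=\varsigma(t)\,\beta\sqrt a\,\psi(v)\,\mathbf 1_{\{hf<0\}},$$

where $\varsigma(t)=\pm1$ is deterministic. Averaging (14) gives

$$\frac{\dot{\tilde v}}{k_1}=-G(\tilde v)+\frac{\beta\nu}{2\sqrt a}\operatorname{sgn}(h)\,\varsigma\,g(\tilde v)\,\psi+\frac{\nu|h|}2\beta^2\psi^2-\frac12[A_1]_{12}\,\varsigma\beta\sqrt a\,\psi .$$

Start with $\varsigma=\operatorname{sgn}(h\,g(u_1(0)))$, and reverse it at the deterministic time when $\tilde v$ reaches $v_\infty$. Wherever $\psi=1$, the right side is then at least

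$$\frac{\nu|h|}2(\beta^2-\beta_c^2)-O(\sqrt a)+\Big(\frac{\beta\nu|g'|}{2\sqrt a}-G'\Big)|\tilde v-v_\infty| .$$

For small $a$, this is bounded below by a positive constant. At $v^\circ+\tilde r/2$, the right side equals $-G<0$. So $\tilde v$ enters $[v^\circ,v^\circ+\tilde r/2]$ in finite time and stays there. Lemma 1 completes the proof. ∎

**Remark 8.** As in TKP, the limit $\vartheta\to0$ is taken with the amplitudes fixed. Parity probes pass every test based on two probes when $p\ne d$, but third moments reveal them. Theorem 7 concerns the peak deviation needed to *cross* $v_\infty$, not the deviation needed afterwards. Its optimal strategy uses the model and the state $u_1$, whereas the tuning in Theorem 5 uses neither.

## 5. Numerical Examples

The values below are computed from the formulas above, not from simulations.

**A victim immune to injection.** Let $p=2$, $d=3$, and

$$J_1=\tfrac12\big(x_1-\tfrac14x_2-\tfrac14x_3\big)^2,\qquad J_j=\tfrac12x_j^2+\tfrac12(x_1-1)^2\quad(j=2,3).$$

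Assumption 1 holds and $x^*=0$. Injection by players 2 and 3 only multiplies $\mathcal G_1$ by $1-(\delta_2+\delta_3)/4$, so every gain in $\Delta$ leaves the equilibrium at $0$. Immunity to injection was studied by Tang et al. (2024).

For a parity probe, $h_1=1/16$ and $x_\delta=(-\alpha^2\delta/(16a),0,0)$. The point $x^\circ=(1,0,0)$ minimizes both colluders' costs, and $\mathcal L(x^\circ)=16a$.

Take normalized saturations and $\lambda_j=1$. As $q_j\to0$, the signals $f_j$ become Gaussian. With $w=1-e^{-1}$, formula (11) then gives

$$\Psi_1'(r)\to\frac8{\pi^{3/2}}\Big[w^2\Big(\frac16-\frac1{2e^2}+\frac1{3e^3}\Big)+\frac{w^3}{3e^2}\Big]\approx0.083,$$

locally uniformly on $(-1,1)$. So $\kappa=0.08$ is admissible for small $q_j$. Pairwise independent probes thus reach $x^\circ$ with $\alpha=\sqrt{200a}\approx14.1\sqrt a$. Theorem 6 shows that they need $\alpha\ge(4-o(1))\sqrt a$.

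**A barrier.** Take the two-player game of TKP and change only $[b_1]_2$, from $2$ to $13/2$:

$$A_1=\begin{bmatrix}3&1\\1&5\end{bmatrix},\quad b_1=\begin{bmatrix}4\\13/2\end{bmatrix},\quad A_2=\begin{bmatrix}7&2\\2&4\end{bmatrix},\quad b_2=\begin{bmatrix}1\\6\end{bmatrix},\quad c_1=c_2=0.$$

The pseudogradient and the equilibrium $x^*=(-1,-1)$ are unchanged. We obtain

$$G(v)=\tfrac52(v+1),\qquad g(v)=-\tfrac32\big(v+\tfrac23\big),\qquad J_2(z(v))=3\big(v-\tfrac13\big)^2-\tfrac{29}6 .$$

Thus $v_\infty=-2/3$ and $\beta_c^2=2/(3\nu)$. For the nearly Gaussian victim probe used by TKP, $\beta_c\approx0.914$.

Below the threshold, the deceiver's cost stays above $-11/6-O(a)$ in the sense of Theorem 7. The reference value $-2$ used by TKP is then out of reach for every strategy of that size. Above the threshold, the deceiver can approach its global minimum $-29/6$. By Theorem 5, a lone deceiver running the honest law with an uncorrelated probe also approaches this minimum, once $\alpha^2=4a/(3\kappa)$.

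## 6. Conclusion

In diagonally dominant quadratic games with unrestricted amplitudes, the independence required by stochastic NES can be weakened to three-wise independence, but not to pairwise independence. Under our nondegeneracy assumptions, dependent probes with honest laws move the equilibrium without affecting its stability, at the optimal amplitude order $\sqrt a$. For two players, the same order, with an exact constant, marks where arbitrary strategies first go beyond the stable equilibria of injection. The best constant between Theorems 5 and 6 remains open, as does the corresponding hierarchy for nonquadratic costs.
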